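# Competitive Kullback–Leibler Control of Reversible Markov Chains: Spectral Profile, Diameter and a Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent steers a Markov chain. At each step it pays a state cost and the Kullback–Leibler (KL) divergence of its transition law from fixed passive dynamics. The state costs take values in $[0,1]$, are chosen by an oblivious environment, and are revealed only after the agent acts. We compare the agent with the omniscient nonstationary policy, which knows all costs in advance. For reversible passive dynamics with a spectral gap on a standard Borel space, started in equilibrium, we construct a strategy whose competitive ratio is bounded in terms of the spectral profile alone. For hypercontractive dynamics with constant $\rho$, and for lazy chains with log-Sobolev constant $\rho$, the ratio is $O(\rho^{-2/3})$ in every dimension. This order is optimal for high-dimensional Gaussian autoregressions and for the lazy walk on the $d$-dimensional hypercube, where the best ratio is $\Theta(d^{2/3})$. We also find the optimal worst-case exponent for each subquadratic power-law profile. Finally, for every finite, irreducible, lazy reversible chain, the best ratio equals a control diameter up to a factor $O(\log(1/\pi_{\min}))$, where $\pi_{\min}$ is the smallest stationary probability.

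## I. Introduction

In an online Markov decision process (MDP) [3], [4], the dynamics are known and the costs vary arbitrarily with time. Guan, Raginsky and Willett [1] introduced a version based on Todorov's linearly solvable MDPs [5]. The agent chooses its next-state distribution directly and pays for departing from the passive dynamics. They proved $O(T^{3/4+\epsilon})$ regret over $T$ steps, and Neu and Gómez [2] improved this to $O(\log^2T)$. Both results concern finite state spaces and compare the agent with a *stationary* policy.

That benchmark is weak in the applications that motivated the model. A stationary tracker can stay where a target has been on average, but it cannot follow the target. One would rather match the omniscient policy, which may change at every step. This benchmark is set aside in [1] as unattainable, and additive regret against it does grow linearly in general. We ask instead by what *factor* the online agent must overpay, and which property of the passive dynamics determines that factor.

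### A. Brief problem statement and motivating examples

Let $P$ be the passive kernel. At time $t$ the agent chooses a kernel $Q_t$ without knowing the state cost $f_t$, and pays
$$f_t(X_t)+D\big(Q_t(X_t,\cdot)\,\|\,P(X_t,\cdot)\big).$$
Write $\mathrm{CR}(P)$ for the best worst-case ratio of its expected total cost to the omniscient cost. Three examples recur below.

*Gaussian system.* On $\mathbb R^d$, let the passive dynamics be
$$X_{t+1}=\theta X_t+\sqrt{1-\theta^2}\,W_t,\qquad \theta=\sqrt{\tfrac{1-\rho}{1+\rho}},\qquad 0<\rho\le1, \tag{1}$$
with independent standard Gaussian $W_t$. Shifting the mean has a quadratic price, but the agent may use any next-state law. The state costs need not be convex or continuous.

*Hypercube.* On $\{-1,1\}^d$, the passive dynamics choose a uniformly random coordinate and resample it uniformly. This models $d$ noisy switches, of which at most one can change per step.

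*Tracking on a graph.* The passive dynamics are the lazy simple random walk on a connected graph, and $f_t$ measures the distance to arbitrarily moving targets.

### B. Our contributions and comparison with relevant literature

All results assume reversible passive dynamics with a spectral gap and oblivious costs in $[0,1]$.

1. We bound $\mathrm{CR}(P)$ by an explicit functional of the spectral profile of $P$, on any standard Borel space. From an equilibrium start the guarantee has no additive term.
2. Suppose that sets of measure $2^{-k}$ leak mass at a rate of order at least $\min\{1,\rho k^\alpha\}$, where $0<\alpha<2$. Then the worst-case ratio has order exactly $\rho^{-2/(2+\alpha)}$. Hypercontractivity corresponds to $\alpha=1$.
3. The Gaussian system with $d\ge8\rho^{-1/3}$ has ratio $\Theta(\rho^{-2/3})$. The hypercube has ratio $\Theta(d^{2/3})$, whereas applying no control gives $\Theta(d)$. A constant ratio in these systems requires exact predictions over at least order $\rho^{-3/2}$ and $d^{3/2}$ steps, respectively. These windows are polynomially longer than the relaxation times.
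4. For every finite lazy chain, we determine $\mathrm{CR}(P)$ up to a logarithmic factor. On a bounded-degree graph with $n$ vertices, it equals the diameter up to a factor $O(\log n)$.

The published guarantees for this model that we know of [1], [2] use stationary comparators. For other models, dynamic regret bounds allow policy sequences of limited variation [7]. Recent work also treats general policy classes for linear systems [8] and lookahead benchmarks for finite-state systems [9]. These guarantees are additive.

Competitive ratios are known for metrical task systems [10], where the worst case over $n$-point metrics is $\Theta(\log^2n)$ [11], [12]. They are also known for quadratic movement with strongly convex costs [13] and for linear-quadratic control [14]. Those results do not apply here. The KL cost is not a metric, the state moves even when no control is applied, and our state costs have no convexity.

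Several ingredients are borrowed. Our reference distribution is the Feynman–Kac filter [16], equivalently exponential weights with a Markov prior [15]. Following exponential weights while paying for movement goes back to Blum and Burch [17], and doubled capacities appear in online transportation [18]. The spectral profile and the arguments for Proposition 2(a),(b) come from Goel, Montenegro and Tetali [19]. The iteration in Appendix C is that of Gromov and Milman [20]. Our main contribution is a way to keep the agent's law close to being dominated by the filter, at a cost proportional to the omniscient cost however small that cost is.

### C. Organization of the paper

Section II states the problem and the results. Section III collects properties of the filter and of the passive dynamics. Section IV describes the strategy, and Section V analyzes it. Section VI proves sharpness, and Section VII lists open questions. Proofs of the intermediate results are in the Appendix.

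### D. Notation

The state space $\mathsf X$ is standard Borel, and $\pi$ is an invariant probability measure of $P$. Densities are taken with respect to $\pi$, and relations between them hold almost everywhere.

We write $\langle g,h\rangle=\int gh\,d\pi$, $\|g\|_r$ for the $L^r(\pi)$ norm, and $\|g\|=\|g\|_2$. Variances are under $\pi$, and $g^+=\max\{g,0\}$. The symbols $\mathbb P_x,\mathbb E_x,\mathbb E_\pi$ refer to the passive chain. A finite chain is *lazy* if $P(x,x)\ge1/2$ for all $x$. The relations $\lesssim,\gtrsim,\asymp$ hide absolute constants, or constants depending only on a displayed subscript.

## II. Problem formulation and the main results

### A. The model

The agent and the environment interact as follows.

> $X_1\sim\pi$
>
> For $t=1,2,\ldots$:
> - The agent selects a Markov kernel $Q_t$ and draws $X_{t+1}\sim Q_t(X_t,\cdot)$.
> - The environment reveals a measurable function $f_t:\mathsf X\to[0,1]$.

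The expected cost over $T$ steps is
$$C_T=\mathbb E\sum_{t=1}^T\Big[f_t(X_t)+D\big(Q_t(X_t,\cdot)\|P(X_t,\cdot)\big)\Big].$$

**Assumption 0 (Oblivious environment).** The sequence $f_1,f_2,\ldots$ is fixed before the interaction begins.

### B. Strategies and competitive ratio

A strategy with *lookahead* $H\ge0$ chooses $Q_t$ as a function of $f_1,\ldots,f_{t+H-1}$. The protocol above, like that of [1], has $H=0$.

The *omniscient cost* $C_T^*$ is the infimum of $C_T$ over kernels $Q_1,\ldots,Q_T$ chosen with knowledge of the whole cost sequence. A strategy is *$c$-competitive* if there is a constant $b$ such that
$$C_T\le c\,C_T^*+b$$
for every $T$ and every cost sequence. Let $\mathrm{CR}_H(P)$ be the infimum of such $c$ over strategies with lookahead $H$, and let $\mathrm{CR}=\mathrm{CR}_0$. Taking $f_t\equiv1$ shows that $\mathrm{CR}_H\ge1$.

### C. The main results

**Assumption 1 (Reversibility).** The measure $\pi(dx)P(x,dy)$ is symmetric.

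Thus $P$ is self-adjoint on $L^2(\pi)$, and a passive step takes the density $g$ to $Pg$. We use the Dirichlet form of $P^2$,
$$\mathcal E(g)=\|g\|^2-\|Pg\|^2=\iint\big((g(x)-g(y))^+\big)^2\pi(dx)P^2(x,dy). \tag{2}$$
The *spectral profile* is
$$\Lambda_k=\inf\Big\{\frac{\mathcal E(g)}{\|g\|^2}:\ 0\ne g\in L^2(\pi),\ \pi(g\neq0)\le2^{-k}\Big\},\qquad k\ge1,$$
with $\inf\emptyset=1$. It is nondecreasing in $k$ and at most $1$. Put
$$S_K=\sum_{k=1}^K\Lambda_k^{-1/2}.$$

**Assumption 2 (Spectral gap).** $\gamma:=\Lambda_1>0$.

This is equivalent to $P^2$ having a spectral gap. Assumptions 0–2 hold throughout.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. For every integer $K\ge1$, some strategy without lookahead satisfies*
$$C_T\le c_0\Big(S_K+\frac1{\Lambda_K}\Big)C_T^*$$
*for every horizon and every cost sequence.*

Let $\mathcal P(\alpha,\rho)$ be the class of reversible kernels with $\Lambda_k\ge\frac12\min\{1,\rho k^\alpha\}$ for all $k$.

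**Theorem 2.** *For $0<\alpha<2$ and $0<\rho\le1$,*
$$\sup_{P\in\mathcal P(\alpha,\rho)}\mathrm{CR}(P)\ \asymp_\alpha\ \rho^{-2/(2+\alpha)}.$$
*The lower bound holds already on finite state spaces.*

**Remark 1.** Each of the following conditions implies $P\in\mathcal P(1,\rho)$, and hence $\mathrm{CR}(P)\lesssim\rho^{-2/3}$.

- *Hypercontractivity:* $\|Pg\|\le\|g\|_{2/(1+\rho)}$ for all $g$. Hölder's inequality then gives $\Lambda_k\ge1-2^{-\rho k}$.
- *A log-Sobolev inequality for a lazy chain:* $\rho\,\mathrm{Ent}(g^2)\le\langle g,(I-P)g\rangle$, where $\mathrm{Ent}(g^2)=\int g^2\log(g^2/\|g\|^2)\,d\pi$. Laziness gives $\mathcal E(g)\ge\langle g,(I-P)g\rangle$, and Jensen's inequality gives $\mathrm{Ent}(g^2)\ge\|g\|^2\log(1/\pi(g\ne0))$.

The system (1) satisfies the first condition by Nelson's inequality $\|Pg\|\le\|g\|_{1+\theta^2}$ [21]. The hypercube satisfies the second with $\rho=1/(2d)$ [22].

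**Theorem 3.** *Let $P$ be the Gaussian system (1) with $d\ge8\rho^{-1/3}$, or the hypercube walk with $\rho=1/(2d)$. Then*
$$\mathrm{CR}_H(P)\asymp\rho^{-2/3}\qquad\text{for }0\le H\le\rho^{-2/3}.$$
*For every $H\ge1$,*
$$\mathrm{CR}_H(P)\gtrsim\min\big\{\rho^{-2/3},\ \rho^{-1}H^{-1/2},\ \rho^{-3/2}H^{-1}\big\}.$$

For a finite chain, let $T_y$ be the number of steps needed to hit $y$. Define the *control diameter*
$$\Delta=\max_{x,y}\big(-\log\mathbb E_xe^{-T_y}\big).$$

**Theorem 4.** *For every finite, irreducible, lazy reversible chain with at least two states,*
$$\frac{\Delta}{\log(1/\pi_{\min})}\ \lesssim\ \mathrm{CR}(P)\ \lesssim\ \Delta .$$

For the lazy walk on a graph with $n$ vertices and maximum degree $d_{\max}$, we have $\pi_{\min}\ge n^{-2}$ and $\mathrm{diam}\le\Delta\le(1+\log(2d_{\max}))\,\mathrm{diam}$. This gives the statement about graphs in Section I.

**Remark 2.** On a finite space with $\pi_{\min}>0$, all these bounds on the ratio also hold from a fixed initial state, as in [1]. Some power of $P$ is positive, so the agent can first reach the law $\pi$ in finite time and at finite cost. Our upper bounds are proved relative to the quantity $F_T$ in (4). For the remaining cost sequence, that quantity exceeds the omniscient cost by at most $\log(1/\pi_{\min})$. The lower-bound proofs are unchanged.

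## III. Preliminaries

### A. Linearly solvable MDPs

We use the basic formula of KL control [5], [6]. From $X_1=x$, the least expected cost over all policies, including history-dependent ones, is
$$-\log\mathbb E_x\exp\Big(-\sum_{t=1}^Tf_t(X_t)\Big). \tag{3}$$
It is attained by time-varying Markov kernels that do not depend on $x$. Thus $C_T^*$ is the $\pi$-average of (3), and Jensen's inequality gives
$$C_T^*\ge F_T:=-\log\mathbb E_\pi\exp\Big(-\sum_{t=1}^Tf_t(X_t)\Big). \tag{4}$$

The *filter* is the sequence of densities
$$p_1=1,\qquad p_{t+1}=e^{\ell_t}P(e^{-f_t}p_t),\qquad \ell_t=-\log\langle p_t,e^{-f_t}\rangle .$$
The density $p_t$ depends only on $f_1,\ldots,f_{t-1}$. Put $I_t=\mathcal E(p_t)/\|p_t\|^2$.

### B. Some properties of the filter and the passive dynamics

**Proposition 1.** *The filter has the following properties.*

(a) $\sum_{t\le T}\ell_t=F_T$ *and* $\langle p_t,f_t\rangle\le2\ell_t$.

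(b) $\|(P^jp_t-p_{t+j})^+\|_1\le\ell_t+\cdots+\ell_{t+j-1}$.

(c) $\log\|p_{t+1}\|^2\le\log\|p_t\|^2+2\ell_t-I_t$. *In particular,* $\sum_{t\le T}I_t\le2F_T$.

*Proof.* Appendix A. ∎

**Proposition 2.** *Let $g\in L^2(\pi)$, and let $p\in L^2(\pi)$ be a probability density.*

(a) $\mathcal E(g)\ge\gamma\operatorname{Var}g$.

(b) *If $\|p\|^2\ge2^{K+2}$, then* $\mathcal E(p)\ge\frac12\Lambda_K\|p\|^2$.

(c) $\|(1-p)^+\|^2\le2\mathcal E(p)/(\gamma\|p\|^2)$.

*Proof.* Appendix B. ∎

**Remark 3.** These facts give
$$\langle1,f_t\rangle\le2\langle p_t,f_t\rangle+\pi(p_t<1/2)\le4\ell_t+8I_t/\gamma,$$
so applying no control is $O(1/\gamma)$-competitive. On the hypercube this order is exact. For $f_t=1_{\{x_1=-1\}}$, the passive cost is $T/2$, while $C_T^*\le T/d+O(\log(2d))$.

To do better, the agent must move mass faster than the chain mixes. Call $P$ *$(\tau,\beta)$-steerable* if
$$\pi\big(P^\tau1_B<e^{-2\tau}\big)\le\beta\,\pi(B^c)\qquad\text{whenever }\pi(B)\ge\beta. \tag{5}$$
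Outside the exceptional set, conditioning the chain to be in $B$ after $\tau$ steps costs at most $2\tau$. The factor $\pi(B^c)$ is what allows a purely multiplicative guarantee. Property (5) persists when $\beta$ is increased.

**Proposition 3.** *Let $J\ge5$ be an integer and $n=\lceil5S_J\rceil$. Then $P$ is $(2n,\,3n2^{-J})$-steerable.*

*Proof.* Appendix C. ∎

## IV. The proposed strategy

Fix positive integers $K$ and $\tau$, and put $M=2^{K+4}$. Divide time into phases of length $\tau$, with phase $n$ starting at $t_n=(n-1)\tau+1$. Let $q_n$ be the density of the agent's state at time $t_n$, so $q_1=1$. Define the *capacity*, the *excess* and the *slack* by
$$c_n=\min\{2p_{t_n},M\},\qquad v_n=(q_n-c_n)^+,\qquad s_n=(c_n-q_n)^+ .$$
The agent controls only the excess, and tries to deliver it to where the slack will be at the end of the phase.

Let $\Gamma(dx,dy)=\pi(dx)P^\tau(x,dy)$, a symmetric measure. A *plan* for phase $n$ is a measurable function $\xi:\mathsf X^2\to[0,e^{2\tau}]$ satisfying
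$$\bar\xi(x):=\int\xi(x,y)P^\tau(x,dy)\le1,\qquad r_n(y):=\int v_n(x)\xi(x,y)P^\tau(y,dx)\le P^\tau s_n(y).$$
It moves $w_n=v_n\bar\xi$ to $r_n$, and $\|r_n\|_1=\|w_n\|_1\le\|v_n\|_1$. The plan is *saturated* if $\xi=e^{2\tau}$ holds $\Gamma$-almost everywhere on
$$\{x:v_n(x)>0,\ \bar\xi(x)<1\}\times\{y:r_n(y)<P^\tau s_n(y)\}. \tag{6}$$

A plan defines a law on paths $(x_0,\ldots,x_\tau)$. Its density relative to the stationary passive chain is
$$(q_n-v_n)(x_0)+v_n(x_0)\big[1-\bar\xi(x_0)+\xi(x_0,x_\tau)\big]. \tag{7}$$

The strategy is as follows.

> For $n=1,2,\ldots$:
> - Compute $c_n,v_n,s_n$ and choose a saturated plan.
> - For $0\le j<\tau$, let $Q_{t_n+j}$ be the conditional law of $x_{j+1}$ given $x_j$ under (7).
> - Apply these kernels, observe the costs, and update the filter.

All kernels in a phase depend only on costs from earlier phases. On a finite space, one obtains a saturated plan by visiting each pair $(x,y)$ once and raising $\xi(x,y)$ until a constraint is tight. A phase therefore takes a number of arithmetic operations polynomial in $|\mathsf X|$ and $\tau$.

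## V. Proof of Theorem 1

### A. The main idea

Mass below the capacity pays a state cost comparable to the filter's. New excess appears at a rate bounded by the omniscient cost, and moving a unit of it costs $O(\tau)$.

The move can fail substantially when the filter is concentrated on a set of measure below about $2^{-K}$. Such a set leaks mass at rate at least $\Lambda_K$, so keeping the filter there raises $F_T$ at a comparable rate. This suggests a ratio of order $\tau+1/\Lambda_K$.

Proposition 3 allows $\tau\asymp S_K$ once $K\ge\log_2(1/\gamma)$. Under hypercontractivity the two terms are of order $\sqrt{K/\rho}$ and $1/(\rho K)$. They balance at $K\asymp\rho^{-1/3}$.

### B. Preliminary lemmas

Let $L_n$ be the sum of $\ell_t$ over phase $n$, and let $\eta_n=\|v_n-w_n\|_1\le1$ be the excess that is not moved. Call phase $n$ *good* if $\|p_{t_n}\|^2\le M/2$, and *bad* otherwise. The following lemmas are proved in Appendices D–F.

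**Lemma 1 (Implementation).** *If $q_n\le M$, a saturated plan exists. The resulting kernels reproduce the one-time marginals of (7). Their expected control cost over the phase is at most $3\tau\|v_n\|_1$, and*
$$q_{n+1}=P^\tau(q_n-w_n)+r_n\le M .$$

By induction the strategy is well defined, and $q_n\le M$ for every $n$.

**Lemma 2 (Evolution).** *In every phase,*
$$\|v_{n+1}\|_1\le\eta_n+2L_n,\qquad \operatorname{Var}q_{n+1}\le(1-\gamma)\operatorname{Var}q_n+2M\|v_n\|_1 .$$

**Lemma 3 (Unmoved mass).** *Suppose $P$ is $(\tau,\beta)$-steerable and $M\beta<1/2$. In every good phase,*
$$\eta_n\le M\beta\big(2\|v_n\|_1+8\operatorname{Var}q_n+64I_{t_n}/\gamma\big).$$

### C. Details

Steps 1–3 show that, if $P$ is $(\tau,\beta)$-steerable with $\beta=\gamma/(64M^2)$, then
$$C_T\le\Big(62\tau+\frac{32}{\Lambda_K}\Big)F_T. \tag{8}$$
Appending zero costs leaves $F_T$ unchanged and cannot reduce $C_T$. We may therefore assume $T=N\tau$. Write $F=F_T$ and $V=\sum_{n\le N}\|v_n\|_1$.

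**Step 1: Reduction to the total excess.** Let $t=t_n+j$ lie in phase $n$. By (7), the law of $X_t$ is the sum of a measure of mass $\|v_n\|_1$ and a measure with density $P^j(q_n-v_n)\le2P^jp_{t_n}$. Proposition 1(a),(b) gives
$$\mathbb Ef_t(X_t)\le4\ell_t+2L_n+\|v_n\|_1 .$$
Summing and adding the control cost from Lemma 1, we obtain
$$C_T\le6\tau F+4\tau V. \tag{9}$$

**Step 2: Counting the bad phases.** Phase 1 is good. At most $4F$ phases $n\ge2$ have $L_{n-1}>1/4$.

Suppose phase $n$ is bad and $L_{n-1}\le1/4$. By Proposition 1(c), every $t$ in phase $n-1$ satisfies
$$\|p_t\|^2\ge e^{-1/2}2^{K+3}\ge2^{K+2}.$$
Proposition 2(b) gives $I_t\ge\Lambda_K/2$ at all $\tau$ of these times. Since $\sum_tI_t\le2F$, the number of bad phases satisfies
$$N_{\rm bad}\le4F+\frac{4F}{\tau\Lambda_K}. \tag{10}$$

**Step 3: Bounding the total excess.** We have $v_1=0$ and $\operatorname{Var}q_1=0$. Summing the two inequalities of Lemma 2 gives
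$$V\le2F+\sum_{n\le N}\eta_n,\qquad \sum_{n\le N}\operatorname{Var}q_n\le\frac{2MV}{\gamma}.$$
Use $\eta_n\le1$ in bad phases and Lemma 3 in good phases. Then
$$V\le2F+N_{\rm bad}+\frac{\gamma}{64M}\Big(2V+\frac{16MV}{\gamma}+\frac{128F}{\gamma}\Big)\le3F+N_{\rm bad}+\frac V2 .$$
By (10), $V\le14F+8F/(\tau\Lambda_K)$. Substituting into (9) proves (8).

**Step 4: Choosing the phase length.** Suppose first that $2^{-K}\le\gamma$. Take $J=4K+26$, $n=\lceil5S_J\rceil$ and $\tau=2n$. Then $n\le6J\gamma^{-1/2}$ and $18J\le2^{K/2+12}$, so
$$3n2^{-J}\le\gamma^{-1/2}\,2^{-3K/2}\,2^{-2K-14}\le\frac{\gamma}{64M^2}.$$
Proposition 3 supplies the required steerability. The terms of $S_J$ are nonincreasing, so $S_J\le30S_K$ and $\tau\le360S_K$. The theorem follows from (8) and (4).

If $2^{-K}>\gamma$, use the strategy for $K'=\lceil\log_2(1/\gamma)\rceil>K$. We have $\Lambda_{K'}\ge\Lambda_K$ and
$$S_{K'}\le S_K+K'\Lambda_K^{-1/2}\le S_K+\Lambda_K^{-1}+(K')^2.$$
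Finally, $(K')^2\lesssim\gamma^{-1/2}\le S_K$. ∎

## VI. Sharpness: proofs of Theorems 2–4

All the lower bounds use one construction. There are $2^K$ regions that are far apart and cheap to remain in. The environment reveals the address of the safe region one bit at a time. The omniscient policy travels once, while the online agent must travel again after about half of the bits.

**Lemma 4 (Packing).** *Let $K,R$ be positive integers and $a,\lambda>0$. For $\sigma\in\{0,1\}^K$, let $g_\sigma:\mathsf X\to[0,1]$ be measurable, and put $A_\sigma=\{g_\sigma>0\}$. Suppose that:*

(i) $\|g_\sigma\|^2\ge e^{-a}$ *and* $\langle g_\sigma,Pg_\sigma\rangle\ge e^{-\lambda}\|g_\sigma\|^2$ *for all $\sigma$;*

(ii) *there is a measurable label $\sigma(x)$ such that, from each $x$, the passive chain visits $\bigcup_{\sigma\ne\sigma(x)}A_\sigma$ during steps $0,\ldots,R$ with probability at most $e^{-R}$.*

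*Then, for every $H\ge0$,*
$$\mathrm{CR}_H(P)\ge\frac{K\big(R-\log(R+H+1)\big)}{2\big(a+\lambda K(R+H)\big)} .$$

*Proof.* Appendix G. ∎

Since $\mathrm{CR}_H\ge1$, the lower bounds in Theorems 2 and 3 need only be proved for small $\rho$.

### A. Proof of Theorem 2

For the upper bound, take $K=\lceil\rho^{-1/(2+\alpha)}\rceil$. Then $\rho K^\alpha\le4$, so $\Lambda_k\ge\rho k^\alpha/8$ for $k\le K$. Theorem 1 gives
$$\mathrm{CR}(P)\lesssim_\alpha\rho^{-1/2}K^{1-\alpha/2}+\rho^{-1}K^{-\alpha}\lesssim\rho^{-2/(2+\alpha)} .$$

For the lower bound, take $K=\lfloor(1024\rho)^{-1/(2+\alpha)}\rfloor$. Attach $2^K$ paths, each with $K^2$ edges, to a common root $o$. Give the edge from depth $i-1$ to depth $i$ the conductance $\omega_i=e^{-i/K}$. Let $P$ be the lazy walk with these conductances. The total vertex weight $Z$ is at most $2K2^K$, so $\pi_{\min}\ge e^{-K}/Z>2^{-4K}$.

Let a function $g$ take the values $g_0=g(o),g_1,\ldots$ along one path. The numbers $h_i=\sqrt{\omega_i}(g_i-g_0)$ satisfy
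$$h_i=e^{-1/(2K)}h_{i-1}+\sqrt{\omega_i}(g_i-g_{i-1}).$$
Since $1-e^{-1/(2K)}\ge1/(4K)$, the triangle inequality in $\ell^2$ gives
$$\sum_i\omega_i(g_i-g_0)^2\le16K^2\sum_i\omega_i(g_i-g_{i-1})^2.$$
A vertex at depth $i$ has weight at most $2\omega_i$. Summing over the paths yields $\operatorname{Var}g\le64K^2\langle g,(I-P)g\rangle$.

If $\pi(g\ne0)\le1/2$, then $\operatorname{Var}g\ge\|g\|^2/2$. Hence $\Lambda_k\ge1/(128K^2)$ for all $k$. Also $\Lambda_k=1$ for $k\ge4K$. By the choice of $K$, we have $P\in\mathcal P(\alpha,\rho)$.

Index the paths by $\sigma\in\{0,1\}^K$. Let $g_\sigma$ rise linearly from $0$ to $1$ over the last $K$ edges of path $\sigma$, and vanish elsewhere. The conductances on those edges differ by a factor of at most $e$, so
$$\langle g_\sigma,(I-P)g_\sigma\rangle\le5K^{-2}\|g_\sigma\|^2.$$
Thus (i) holds with $a\lesssim K$ and $\lambda\lesssim K^{-2}$.

Label each vertex by its path, and label the root arbitrarily. For $R=K^2-K$, the probability in (ii) is zero. Lemma 4 gives $\mathrm{CR}(P)\gtrsim K^2\gtrsim\rho^{-2/(2+\alpha)}$. ∎

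### B. Proof of Theorem 3

The upper bound follows from Theorem 2 and Remark 1. For the lower bound we may assume $H\le\rho^{-3/2}$. Fix an integer $1\le K\le\rho^{-1/3}$.

By Hoeffding's inequality, a Hamming ball of radius $2K$ occupies at most a fraction $e^{-K}$ of $\{-1,1\}^{8K}$. Greedy selection therefore gives $2^K$ words $y^\sigma$ at pairwise distance more than $2K$.

Define $z_1,\ldots,z_{8K}$ as follows. In the Gaussian system, $z_b(x)=x_b$. On the hypercube, take $8K$ disjoint blocks of $m=\lfloor d/(8K)\rfloor$ coordinates, and let $z_b$ be the sum over block $b$ divided by $\sqrt m$. Put
$$\psi(z)=\min\{1,(z-1)^+\},\qquad g_\sigma=\prod_{b=1}^{8K}\psi(y_b^\sigma z_b).$$
Under $\pi$, the $z_b$ are independent and symmetric, and $\|\psi(z_b)\|^2\ge\pi(z_b\ge2)\ge1/50$. On the hypercube, the last inequality holds for large $d$ by the central limit theorem. Hence we may take $a\lesssim K$.

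Let $\sigma(x)$ index a word nearest to the sign vector of $z(x)$. For every $\sigma\ne\sigma(x)$, at least $K$ indices satisfy $y_b^\sigma z_b(x)\le0$. All these quantities must exceed $1$ for the chain to be in $A_\sigma$.

*Gaussian system.* For consecutive stationary values $z,z'$ of one coordinate,
$$\tfrac12\mathbb E(\psi(z)-\psi(z'))^2\le1-\theta\le2\rho .$$
Thus $\langle g_\sigma,Pg_\sigma\rangle\ge(1-100\rho)^{8K}\|g_\sigma\|^2$, and we may take $\lambda\lesssim\rho K$.

After $j$ steps from $x$, the coordinates are independent Gaussians with means $\theta^jx_b$ and variances at most $2\rho j$. The probability in (ii) is therefore at most $R\,2^K\exp(-K/(4\rho R))$. Take $R=\lfloor\sqrt{K/(12\rho)}\rfloor$. For small $\rho$ we have $R\ge K$, and this probability is at most $e^{-R}$.

*Hypercube.* Changing one coordinate changes one $z_b$ by at most $2/\sqrt m$. Consequently,
$$\langle g_\sigma,(I-P)g_\sigma\rangle\le\frac{8Km}{d}\cdot\frac{50}{m}\,\|g_\sigma\|^2=800\rho K\|g_\sigma\|^2 ,$$
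and again $\lambda\lesssim\rho K$. Reaching a set $A_\sigma$ with $\sigma\ne\sigma(x)$ takes more than $K\sqrt m/2$ steps. Thus (ii) holds with $R=\lfloor K\sqrt m/2\rfloor$.

In both cases $R\asymp\sqrt{K/\rho}$, $\rho KR\lesssim1$ and $\log(R+H+1)\le R/2$. Lemma 4 gives
$$\mathrm{CR}_H(P)\gtrsim\frac{\sqrt{K/\rho}}{1+\rho KH}.$$
Choose $K=\lfloor\rho^{-1/3}\rfloor$ if $H\le\rho^{-2/3}$. Choose $K=\lfloor1/(\rho H)\rfloor$ if $\rho^{-2/3}<H\le\rho^{-1}$, and $K=1$ otherwise. ∎

### C. Proof of Theorem 4

*Upper bound.* We have $\Delta\ge1$. Put $\tau=\lceil\Delta\rceil+2$. For all $x,y$,
$$\mathbb P_x(T_y\le\tau)\ge e^{-\Delta}-e^{-\tau-1}\ge e^{-\tau}/2 .$$
The lazy chain can then wait at $y$, so $P^\tau(x,y)\ge(2e)^{-\tau}/2\ge e^{-2\tau}$. Hence $P$ is $(\tau,\beta)$-steerable for every $\beta>0$. Choose $K$ with $2^{-K}<\pi_{\min}$, so that $\Lambda_K=1$, and apply (8).

*Lower bound.* Put $\kappa=\log(1/\pi_{\min})\ge\log2$. We may assume that $\Delta/\kappa$ exceeds a large absolute constant. Choose $y$ attaining the maximum in the definition of $\Delta$, and let $u(x)=-\log\mathbb E_xe^{-T_y}$. Then $\min u=0$ and $\max u=\Delta$. Conditioning on the first step gives
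$$Pe^{-u}\le e^{1-u}. \tag{11}$$

Let $\varepsilon=8\kappa/\Delta\le1/2$, and define
$$\varphi_0=e^{-\varepsilon u},\qquad\varphi_1=e^{-\varepsilon(\Delta-u)},\qquad g_i=(\varphi_i-e^{-2\kappa})^+ .$$
Then $A_0=\{u<\Delta/4\}$ and $A_1=\{u>3\Delta/4\}$. Since $\|\varphi_i\|\ge e^{-\kappa/2}\ge2e^{-2\kappa}$, we have $\|g_i\|\ge\|\varphi_i\|/2$. We may therefore take $a=3\kappa$.

If $z=u(x)-u(x')>0$, then $|\varphi_i(x)-\varphi_i(x')|\le2\varepsilon\varphi_i(x)e^{z/2}$. Summing the squares over such pairs and using (11) gives
$$\langle g_i,(I-P)g_i\rangle\le\langle\varphi_i,(I-P)\varphi_i\rangle\le4e\varepsilon^2\|\varphi_i\|^2\le16e\varepsilon^2\|g_i\|^2.$$
Thus (i) holds with $\lambda\lesssim\kappa^2/\Delta^2$.

Set $\sigma(x)=1$ if $u(x)>\Delta/2$, and $\sigma(x)=0$ otherwise. In the first case, iterating (11) gives $P^j1_{A_0}(x)\le e^{j-\Delta/4}$. In the second case, reversibility and (11) give
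$$P^j1_{A_1}(x)\le e^\kappa\max_{x'\in A_1}P^j(x',x)\le e^{\kappa+j-\Delta/4}.$$
Summing over $0\le j\le R=\lfloor\Delta/16\rfloor$ verifies (ii). Lemma 4 with $K=1$ yields
$$\mathrm{CR}(P)\gtrsim\frac{\Delta}{\kappa+\kappa^2/\Delta}\gtrsim\frac{\Delta}{\kappa}.\qquad ∎$$

## VII. Conclusion and future work

With reversible passive dynamics and bounded oblivious costs, an online agent can match the omniscient policy up to a factor controlled by the spectral profile. For hypercontractive dynamics the sharp worst-case order is $\rho^{-2/3}$, and both the hypercube and the high-dimensional Gaussian system attain it.

Several questions remain. For $H>\rho^{-2/3}$ we have not proved an upper bound matching the lower bound of Theorem 3. We have not determined the ratio for low-dimensional Gaussian systems or treated nonreversible dynamics. Theorem 4 leaves a logarithmic factor undetermined for an individual chain. Finally, our strategy manipulates whole densities, and we do not know whether it can be implemented in time polynomial in the dimension.

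## Appendix

### A. Proof of Proposition 1

(a) By induction, $e^{-(\ell_1+\cdots+\ell_t)}p_{t+1}$ is the density of the measure
$$B\mapsto\mathbb E_\pi\big[e^{-\sum_{i\le t}f_i(X_i)}1_B(X_{t+1})\big].$$
Its total mass is $e^{-F_t}$. Also $f_t\le2(1-e^{-f_t})$, so $\langle p_t,f_t\rangle\le2(1-e^{-\ell_t})\le2\ell_t$.

(b) We have $Pp_t-p_{t+1}\le P((1-e^{-f_t})p_t)$. The right side is nonnegative and has mass at most $\ell_t$. Telescope, using that $P$ preserves order and mass.

(c) Since $0\le p_{t+1}\le e^{\ell_t}Pp_t$, we have $\|p_{t+1}\|^2\le e^{2\ell_t}(1-I_t)\|p_t\|^2$. Take logarithms and sum, noting that $\|p_1\|=1\le\|p_{T+1}\|$. ∎

### B. Proof of Proposition 2

(a) Let $m$ be a median of $g$. The functions $(g-m)^+$ and $(m-g)^+$ have supports of measure at most $1/2$. By (2),
$$\mathcal E(g)\ge\mathcal E((g-m)^+)+\mathcal E((m-g)^+)\ge\gamma\|g-m\|^2\ge\gamma\operatorname{Var}g .$$

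(b) Let $h=\|p\|^2/4\ge2^K$ and $g=(p-h)^+$. Markov's inequality gives $\pi(g\ne0)\le2^{-K}$. Also $g^2\ge p^2-2hp$, so $\|g\|^2\ge\|p\|^2/2$. Hence $\mathcal E(p)\ge\mathcal E(g)\ge\Lambda_K\|p\|^2/2$.

(c) Since $\|p\|^2=1+\operatorname{Var}p$,
$$\|(1-p)^+\|^2\le\min\{1,\operatorname{Var}p\}\le2\operatorname{Var}p/\|p\|^2.$$
Now apply (a). ∎

### C. Proof of Proposition 3

In this proof, $T_B$ is the hitting time of $B$ for the chain with kernel $P^2$. Put
$$h_B(x)=\mathbb E_xe^{-T_B},\qquad u_B=-\log h_B\in[0,\infty].$$
Then $\{u_B>0\}=B^c$ and $P^2h_B\le e\,h_B$. Write $S=S_J\ge J$.

*Upper tails.* Let $u=u_B$, $r\ge0$ and $\zeta>0$, and put $g=\min\{(u-r)^+,\zeta\}$. In (2), only points $x$ with $u(x)>r$ contribute to $\mathcal E(g)$. If $u(x)=\infty$, then $u(y)=\infty$ for $P^2(x,\cdot)$-almost every $y$, and $x$ contributes nothing. Otherwise, the inequality $(z^+)^2\le4e^{z-2}$ gives
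$$\int\big((g(x)-g(y))^+\big)^2P^2(x,dy)\le4e^{-2}\,\frac{P^2h_B(x)}{h_B(x)}\le2 .$$
So if $\pi(u>r)\le2^{-k}$, then
$$\Lambda_k\zeta^2\,\pi(u>r+\zeta)\le\mathcal E(g)\le2\pi(u>r).$$
The choice $\zeta=2\Lambda_k^{-1/2}$ halves the tail. Iterating over $k=1,\ldots,J$ gives
$$\pi(u_B>r)\le\tfrac12\quad\Longrightarrow\quad\pi(u_B>r+2S)\le2^{-J}\pi(u_B>r). \tag{12}$$

*The median.* Suppose $\pi(B)\ge2^{-J}$. Let $m$ be a median of $u_B$, and let $A=\{u_B\ge m\}$. Applying (12) to $A$ with $r=0$ gives $\pi(u_A>2S)\le2^{-J-1}$.

The operator $G=\sum_{j\ge0}e^{-j}P^{2j}$ is self-adjoint, and $h_E\le G1_E\le2h_E$ for every measurable $E$. Therefore
$$2^{-J-1}e^{-2S}\le\langle1_B,h_A\rangle\le\langle G1_B,1_A\rangle\le2\langle h_B,1_A\rangle\le2e^{-m}.$$
It follows that $m\le2S+(J+2)\log2\le3S$. Applying (12) at $r=m$ gives
$$\pi(u_B>5S)\le2^{-J}\pi(B^c)\qquad\text{whenever }\pi(B)\ge2^{-J}. \tag{13}$$

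*Arrival at a prescribed time.* Now suppose $\pi(B)\ge3n2^{-J}$, and put $\delta=2^{-J}/n$. For $1\le j\le n$, let
$$Z_j=\{x\in B:P^{2j}1_B(x)<\delta\}.$$
Then
$$\pi(Z_j)^2\le\|P^j1_{Z_j}\|^2\le\langle1_{Z_j},P^{2j}1_B\rangle\le\delta\pi(Z_j),$$
so $\pi(Z_j)\le\delta$. Also $P^{2j}1_{B^c}\ge1/2$ on $Z_j$, so $\pi(Z_j)\le2\pi(B^c)$. Thus $B'=B\setminus\bigcup_jZ_j$ satisfies $\pi(B')\ge2^{-J}$ and $\pi((B')^c)\le3n\pi(B^c)$.

By (13), $u_{B'}\le n$ outside a set of measure at most $3n2^{-J}\pi(B^c)$. At each point where $u_{B'}\le n$,
$$\mathbb P_x(T_{B'}\le n)\ge e^{-n}-e^{-n-1}\ge e^{-n}/2 .$$
The strong Markov property and the definition of $B'$ give $P^{2n}1_B(x)\ge\delta e^{-n}/2\ge e^{-4n}$. This is (5) with $\tau=2n$. ∎

### D. Proof of Lemma 1

We omit the index $n$. The plans form a nonempty weak-* compact subset of $L^\infty(\Gamma)$, and $\|w\|_1$ is weak-* continuous on it. Take a maximizer.

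If it were not saturated, then for some $\delta>0$ there would be a set of positive $\Gamma$-measure on which
$$v(x)>0,\qquad\bar\xi(x)\le1-\delta,\qquad r(y)\le P^\tau s(y)-\delta,\qquad\xi(x,y)\le e^{2\tau}-\delta .$$
Since $v\le M$, adding $\delta/M$ to $\xi$ on that set preserves the constraints. It also increases $\|w\|_1$, a contradiction.

The first and last marginals of (7) have densities $q$ and $P^\tau(q-w)+r$. The latter is at most $P^\tau(q+s)\le M$, because $q+s=\max\{q,c\}$.

Given $x_0$, the law (7) is a mixture of the passive law and a law whose density relative to it is at most $1+e^{2\tau}$. The second component has weight $v(x_0)/q(x_0)$. By convexity, the divergence of (7) from the passive chain with initial density $q$ is at most
$$\|v\|_1\log(1+e^{2\tau})\le3\tau\|v\|_1 .$$

By the chain rule, this divergence is the sum of the expected one-step divergences conditional on the whole past. Conditioning only on the current state cannot increase any term, again by convexity. The resulting kernels are those used by the strategy. By induction on $j$, they reproduce the one-time marginals of (7). ∎

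### E. Proof of Lemma 2

Since $q_n+s_n=c_n+v_n$ and $r_n\le P^\tau s_n$,
$$q_{n+1}\le2P^\tau p_{t_n}+P^\tau(v_n-w_n).$$
Since $q_{n+1}\le M$, we have $v_{n+1}=(q_{n+1}-2p_{t_{n+1}})^+$. The first claim follows from Proposition 1(b).

The bounds $q_{n+1}\le P^\tau q_n+r_n$ and $q_{n+1}\le M$ imply $q_{n+1}^2\le(P^\tau q_n)^2+2Mr_n$. Proposition 2(a) gives $\operatorname{Var}(P^\tau q_n)\le(1-\gamma)\operatorname{Var}q_n$. Integrating proves the second claim. ∎

### F. Proof of Lemma 3

We omit the index $n$ and write $p=p_{t_n}$. Let $A\times B$ be the set (6). Since $(2p-M)^+\le p^2/M$, a good phase has $\|c\|_1\ge3/2$. Therefore
$$\|s\|_1-\|v\|_1=\|c\|_1-1\ge1/2 .$$
We have $r=P^\tau s$ on $B^c$, and $P^\tau s\le M$ everywhere. Hence
$$\|v\|_1\ge\|r\|_1\ge\|s\|_1-M\pi(B),$$
which gives $\pi(B)\ge1/(2M)>\beta$.

Saturation gives $1>\bar\xi\ge e^{2\tau}P^\tau1_B$ on $A$. The unmoved excess is supported on $A$, so (5) yields
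$$\eta\le M\pi(A)\le M\beta\,\pi(B^c).$$
Next,
$$\pi(B^c)\le\pi(r\ge1/2)+\pi(P^\tau s<1/2)\le2\|v\|_1+4\|(1-s)^+\|^2,$$
where we used $(1-P^\tau s)^+\le P^\tau(1-s)^+$ and the fact that $P$ contracts $L^2$.

Finally, $s\ge c-q$ and $M\ge2$ give $(1-s)^+\le|q-1|+2(1-p)^+$. By Proposition 2(c),
$$\|(1-s)^+\|^2\le2\operatorname{Var}q+16I_{t_n}/\gamma .$$
The last three displays prove the lemma. ∎

### G. Proof of Lemma 4

The environment uses $N$ epochs. Each consists of $m$ steps of zero cost, followed by $K$ windows of length $H+R$. For each epoch, draw an independent uniform address $\sigma^*\in\{0,1\}^K$. Let $U_j$ be the union of the sets $A_\sigma$ whose addresses agree with $\sigma^*$ in the first $j$ bits. In window $j$, the cost is $1_{U_{j-1}^c}$ for the first $H$ steps and $1_{U_j^c}$ for the last $R$ steps.

*The online cost.* The law of the agent's state $x$ at the start of window $j$ does not depend on bit $j$, even with lookahead $H$. With probability $1/2$, the label $\sigma_0=\sigma(x)$ therefore disagrees with $\sigma^*$ in that bit. In that case,
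$$U_j\subseteq A':=\bigcup_{\sigma\ne\sigma_0}A_\sigma .$$

Run the passive chain from $x$, and let $Y$ be its total state cost in the window. If $Y<R$, the path visits $A'$. Let $t'$ be the first such visit. Let $t<t'$ be the last earlier visit to $A_{\sigma_0}$, or the start of the window if there is none. Every time strictly between $t$ and $t'$ costs $1$, so $t'-t\le R$.

Condition (ii) forces the label to equal $\sigma$ on each $A_\sigma$, so $\sigma(X_t)=\sigma_0$. A union bound over the possible values of $t$, with (ii) and the Markov property, gives $\mathbb P_x(Y<R)\le(R+H)e^{-R}$. Thus
$$\mathbb E_xe^{-Y}\le(R+H+1)e^{-R}.$$
By (3), every policy started at $x$ pays at least $R-\log(R+H+1)$ in this window. Averaged over the addresses, the agent's total cost is at least
$$\tfrac12NK\big(R-\log(R+H+1)\big). \tag{14}$$

*The omniscient cost.* Put $W=K(R+H)$, and consider one epoch with $A=A_{\sigma^*}$ and $g=g_{\sigma^*}$. A path that stays in $A$ pays no state cost. Let $P_A=1_AP1_A$, and let $j\in\{W-1,W\}$ be even. The stationary passive chain lies in $A$ at $W$ consecutive times with probability at least
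$$\langle g,P_A^jg\rangle\ge\|g\|^2\Big(\frac{\langle g,Pg\rangle}{\|g\|^2}\Big)^j\ge e^{-a-\lambda W}.$$
The first inequality is Jensen's inequality for the spectral measure of $P_A$.

Let $G_i$ be the time-ordered product of the operators $e^{-f_t}P$ over the windows of epoch $i$. We have shown that $\langle1,G_i1\rangle\ge e^{-a-\lambda W}$. As a function of $x$, the expectation in (3) is
$$P^mG_1P^mG_2\cdots P^mG_N1 .$$
This function is at least $e^{-NW}$. By Proposition 2(a), it converges in $L^2$ to the constant $\prod_i\langle1,G_i1\rangle$ as $m\to\infty$. For fixed $N$ and large $m$, all of the finitely many cost sequences therefore satisfy
$$C_T^*\le N(a+\lambda W)+1 .$$
Compare this with (14), and let $N\to\infty$ to remove the additive constant. ∎
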